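\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\title{The Privacy Loss of Noisy-SGD on Non-convex Lipschitz Losses:\\ Burn-in, Plateau and a Cubic Leak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Differential Privacy (DP) guarantee of the last iterate of Noisy-SGD for losses that are only bounded and Lipschitz. No convexity, continuity of the gradient or mixing is assumed. For step size $\eta$, noise level $\sigma$, Lipschitz constant $K$ and loss range $B$, put $\kappa=\eta K/\sigma$ and $M=2\eta B/\sigma^2$. For small $\kappa$ and every batch size, the worst-case privacy loss after $T$ iterations on $n$ records is
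\[
\tfrac1n\min\big\{\kappa\sqrt T,\ M^{3/2}+M\kappa^3\sqrt T\big\},
\]
up to factors polynomial in the dimension and in logarithms. The first entry is the composition bound. The second shows that the loss reaches a plateau, and later grows at a rate that is cubic in $\kappa$ rather than linear. Consequently, longer non-convex training can be paid for with a smaller step size instead of a higher temperature. The upper bound combines a privacy theorem for nearly reversible Markov chains with a detailed balance estimate for blocks of Noisy-SGD steps. The lower bound turns discretization error into a Brownian ratchet.
\end{abstract}

\section{Introduction}

Differentially private models~\cite{dmns} are usually trained by Noisy-SGD, also called DP-SGD~\cite{abadi}, and usually only the last iterate is published. Accounting by composition still charges for every iterate, so the privacy loss $\eps$ grows like $\sqrt T$. For smooth convex losses this is wasteful: on a bounded domain, or under strong convexity, the loss stops growing after a burn-in period~\cite{at,ys}.

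Chien and Li~\cite{cl} removed convexity, and weakened smoothness to H\"older continuity of the gradient. Their bound converges because two runs in a bounded domain can always be steered together. Without convexity, the price of this steering does not vanish as the dataset grows. For $L$-smooth losses on a domain of diameter $D$, their order-$\alpha$ R\'enyi bound tends to at least $\alpha\eta LD^2/\sigma^2$ as $T\to\infty$, whatever the value of $n$. They leave open how tight such bounds are and when composition can be beaten. In the other direction, Annamalai~\cite{ann} gave a non-convex loss for which hiding the iterates gains nothing. These results leave the basic quantitative question unanswered: \textit{for non-convex, non-smooth losses, how much privacy does hiding the iterates actually buy?}

\begin{table}[t]
\centering
\caption{Assumptions and long-run behavior of last-iterate analyses. The two middle rows concern the projected algorithm.}
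\vspace{0.1in}
\begin{tabular}{@{}lllll@{}}
\toprule
 & Convex & Gradient & Bounded & Long-run behavior\\
\midrule
Composition & no & bounded & nothing & $\kappa\sqrt T/n$\\
Altschuler--Talwar~\cite{at} & yes & Lipschitz & domain & limit vanishes with $n$\\
Chien--Li~\cite{cl} & no & H\"older & domain & limit does not vanish with $n$\\
This paper & no & bounded & loss & $(M^{3/2}+M\kappa^3\sqrt T)/n$, tight\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions and Analysis Overview}

\textbf{Contributions.} We answer this question for the plain iteration
\begin{equation}\label{eq:sgd}
W_{t+1}=W_t-\frac\eta b\sum_{i\in\mathcal B_t}\nabla\ell_i(W_t)+G_t,\qquad G_t\sim N(0,\sigma^2I_d).
\end{equation}
Here $W_0$ is fixed and the $\mathcal B_t$ are independent uniform subsets of $[n]$ of size $b$. The losses are $K$-Lipschitz with range $B$. Up to factors polynomial in $d$ and in logarithms, the worst-case privacy loss is
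\begin{equation}\label{eq:law}
\mathcal E=\frac1n\min\Big\{\kappa\sqrt T,\ M^{3/2}+M\kappa^3\sqrt T\Big\},
\qquad \kappa=\frac{\eta K}\sigma,\quad M=\frac{2\eta B}{\sigma^2}.
\end{equation}
Corollary~\ref{cor} gives the precise statement. If $M\kappa^2\gtrsim1$, composition is optimal at all times. If $M\kappa^2\ll1$, there are three phases:
\begin{enumerate}
\item a \emph{burn-in}, up to $T\approx M^3/\kappa^2$, in which composition is optimal;
\item a \emph{plateau} at height $M^{3/2}/n$, up to $T\approx M/\kappa^6$;
\item a \emph{leak}, in which the loss is the fraction $M\kappa^2$ of the composition bound.
\end{enumerate}

To read this in terms of training, fix the inverse temperature $\beta=2\eta/\sigma^2$ and the training time $\mathsf t=\eta T$. Composition gives $K\sqrt{\beta\mathsf t}/n$ for every step size, so the temperature must grow linearly with $\mathsf t$. The second entry of \eqref{eq:law} is of order
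\[
\frac{(\beta B)^{3/2}}n+\eta\cdot\frac{\beta^{5/2}BK^3\sqrt{\mathsf t}}n.
\]
Taking $\eta\propto\mathsf t^{-1/2}$ therefore keeps both the temperature and the privacy loss fixed, up to logarithms, at a cost of $T\propto\mathsf t^{3/2}$ iterations.

The scope differs from that of~\cite{cl}. We need no regularity of the gradient and no bounded domain. However, \eqref{eq:sgd} has no projection, and clipping at level $K$ is inactive. Our upper bound also needs $\kappa$ to be polynomially small in $d$.

\medskip\noindent
\textbf{Analysis.} Shifted divergence arguments treat the discrepancy between adjacent runs as a shift in space, which non-convex dynamics can amplify. We convert it into a shift in \emph{time}, which time-homogeneous dynamics cannot amplify. A time shift is produced by occasionally replacing a forward step with a backward step, and its cost is the entropy that the chain produces. This yields a privacy theorem for general nearly reversible chains (Theorem~\ref{thm:chain}).

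A single step of \eqref{eq:sgd} violates detailed balance at order $\kappa$, which is too much to gain anything. We show that a block of about $\kappa^{-2}$ steps violates it only at order $\kappa^2$ (Lemma~\ref{lem:block}). The entropy produced per step is then $\kappa^4\cdot\kappa^2$, and its square root is the cubic rate. For the lower bound, we find a periodic loss on which the iterates drift at speed $\kappa^3$ forever, and we let the records control this speed.

\section{Preliminaries}

\textbf{Notations.} The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\gamma_s$ for the density of $N(0,sI_d)$. We assume $\delta\le1/3$, $\kappa\le1$ and $M\ge1$; the last can be arranged by enlarging $B$. Set
\[
u=\log\frac T{\delta\kappa},\qquad\Lambda=d+u.
\]

\noindent\textbf{Differential privacy.} Datasets are adjacent if they differ by replacing one record.

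\begin{definition}
Two laws $\mu,\mu'$ are $(\eps,\delta)$-indistinguishable if $\mu(\cS)\le e^\eps\mu'(\cS)+\delta$ and $\mu'(\cS)\le e^\eps\mu(\cS)+\delta$ for all measurable $\cS$. An algorithm is $(\eps,\delta)$-DP if this holds for its outputs on all adjacent datasets.
\end{definition}

Each step of \eqref{eq:sgd} is a Gaussian mechanism with sensitivity-to-noise ratio $2\kappa/b$, run on a fraction $b/n$ of the data. Amplification by subsampling~\cite{bbg} and advanced composition~\cite{drv} give the usual baseline.

\begin{lemma}[Composition]\label{lem:comp}
If $\kappa\le1/u$ and $\eps=Cu\kappa\sqrt T/n\le1$, then $W_T$ is $(\eps,\delta)$-DP.
\end{lemma}

\noindent\textbf{Assumptions on the loss.}

\begin{definition}
A loss is $(K,B)$-admissible if every $\ell(\cdot;z)$ is non-negative and $K$-Lipschitz on $\R^d$, $\ell(W_0;z)\le B$, and $|\ell(w;z)-\ell(w;z')|\le B$ for all $w,z,z'$. We let $\nabla\ell$ be any measurable field of norm at most $K$ that equals the gradient almost everywhere.
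\end{definition}

Every $K$-Lipschitz loss with values in $[0,B]$ is admissible. Constraints can be imposed by a penalty. If $\ell$ is $K$-Lipschitz on a closed convex set $\mathcal K\ni W_0$ of diameter $D$, then $\ell(\Pi_{\mathcal K}w)-\min_{\mathcal K}\ell+K\operatorname{dist}(w,\mathcal K)$ is $(2K,KD)$-admissible.

We work with $X_t=(W_t-W_0)/\sigma$ and $U_i(x)=(2\eta/\sigma^2)\ell_i(W_0+\sigma x)$, so that
\begin{equation}\label{eq:scaled}
X_{t+1}=X_t-\frac1{2b}\sum_{i\in\mathcal B_t}\nabla U_i(X_t)+\xi_t,\qquad\xi_t\sim N(0,I),\quad X_0=0.
\end{equation}
The rescaled loss is $(2\kappa,M)$-admissible, and the drift has norm at most $\kappa$.

\medskip\noindent\textbf{Tail bounds.} Write $Z\preceq(a,\delta)$ if $\E(|Z|-a)_+\le\delta$. Both parameters add under sums. The relation is preserved by conditional expectation and by multiplication with a variable bounded by $1$. If $|Z|\le z$ always and $\Pr(|Z|>a)\le\delta$, then $Z\preceq(a,z\delta)$.

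\begin{lemma}[Freedman~\cite{freedman}]\label{lem:freedman}
Let $Z$ be a sum of martingale differences bounded by $a$, whose conditional variances sum to $\langle Z\rangle$. For all $S,s>0$, $\Pr\big(|Z|\ge C(\sqrt{sS}+as),\ \langle Z\rangle\le S\big)\le2e^{-s}$.
\end{lemma}

\section{Hidden-state privacy analysis by time reversal}

\subsection{Nearly reversible chains}

We begin with a result that does not refer to gradients. For $\theta\in[0,1]$, let $Y_1,\dots,Y_N$ be a Markov chain on $\R^d$ with transition density $Q$, and let $\rho_t$ be the density of $Y_t$. Let $\pi$ be a positive function, not necessarily integrable. All of these depend on $\theta$, which we suppress. Assume that the sets $\{\rho_1>0\}$ and $\{Q>0\}$ do not depend on $\theta$, and that the second is symmetric. On that set, the failure of detailed balance is measured by
\[
A(x,y)=\log\frac{\pi(x)Q(x,y)}{\pi(y)Q(y,x)}.
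\]

\begin{theorem}[Privacy of nearly reversible chains]\label{thm:chain}
Let $v,H\ge0$, $\vartheta\in[0,1]$, $u_0\ge1$, and let $\tau\ge2$ be an integer. Suppose that for every $\theta$:
\begin{enumerate}
\item[(i)] $\log\rho_1$, $\log Q$ and $\log\pi$ are $C^1$ in $\theta$ where finite, with derivatives bounded by $v$;
\item[(ii)] $|A|\le\vartheta$ and $|\partial_\theta A|\le v\vartheta$;
\item[(iii)] $\Pr\Big(\log\frac{\rho_1(Y_1)\pi(Y_N)}{\rho_N(Y_N)\pi(Y_1)}>H\Big)\le e^{-u_0}$;
\item[(iv)] $\Pr((Y_t,Y_{t-1})\in\cS)\le21\Pr((Y_t,Y_{t+1})\in\cS)+e^{-u_0}$ for all $\cS$ and $\tau\le t<N$.
\end{enumerate}
If
\[
\eps=Cv\log(2N)\sqrt{u_0\,(\tau+H+u_0+N\vartheta^2)}\le1,
\]
then the laws of $Y_N$ at $\theta=0$ and $\theta=1$ are $(\eps,CN^2e^{-u_0})$-indistinguishable.
\end{theorem}

Composition would give $v\sqrt N$. The theorem replaces the number of steps by $H+N\vartheta^2$, a bound on the total entropy production. Condition (iv) is a crude local estimate and does not require mixing.

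Fix $\theta$. For $t\ge2$ let $\widetilde Q_t(y,x)=\rho_{t-1}(x)Q(x,y)/\rho_t(y)$ be the backward kernel, and put
\[
L_t=\widetilde Q_t(Y_t,Y_{t+1})/Q(Y_t,Y_{t+1}).
\]
Since $\{Q>0\}$ is symmetric, every bounded $\varphi$ satisfies
\begin{equation}\label{eq:flip}
\E[L_t\,\varphi(Y_t,Y_{t+1})]=\E[\varphi(Y_t,Y_{t-1})].
\end{equation}
In particular $\E[L_t\mid Y_t]=1$. For a function $Z_t$ of $(Y_t,Y_{t+1})$, write $Z_t^\circ=Z_t-\E[Z_t\mid Y_t]$. These are martingale differences.

\begin{lemma}[Entropy production lemma]\label{lem:ep}
Let $\Sigma=H+u_0+N\vartheta^2$. If each $\varphi_t$ is a function of $(Y_t,Y_{t+1})$ bounded by $1$, then for $\tau<k\le N$,
\[
\sum_{t=\tau}^{k-1}\big[(L_t-1)\varphi_t\big]^\circ\preceq\big(C\sqrt{u_0\Sigma},\ CNe^{-u_0}\big).
\]
\end{lemma}

The proof is in Appendix~\ref{apx:ep}. We can now prove Theorem~\ref{thm:chain}.

\begin{proof}
Let $s=\partial_\theta\log Q$ and $V=\partial_\theta\log\pi$. Put $s_0=\partial_\theta\log\rho_1(Y_1)$, and for $t\ge1$ put $s_t=s(Y_t,Y_{t+1})$ and $\tilde s_t=s(Y_{t+1},Y_t)$. Since $\int Q(x,y)s(x,y)\,dy=0$, the $s_t$ are martingale differences. We claim that
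\begin{equation}\label{eq:score}
\E\Big[\sum_{t=0}^{N-1}s_t\ \Big|\ Y_N\Big]\preceq(\eps,\delta'),\qquad\delta'=CvN^2e^{-u_0}.
\end{equation}
This suffices. Indeed, $F(\theta)=\Pr(Y_N\in\cS)$ has derivative $\E[1_{\cS}(Y_N)\sum_ts_t]$, so \eqref{eq:score} gives $|F'|\le\eps F+\delta'$. Gr\"onwall's inequality and $v\le\eps\le1$ then give the theorem.

For $N\le\tau$, the claim follows from Lemma~\ref{lem:freedman}, so let $N>\tau$. Write $Z\equiv Z'$ if $\E[Z-Z'\mid Y_N]=0$. By the Markov property, a function of $Y_1,\dots,Y_t$ is equivalent to its conditional expectation given $Y_t$.

\emph{Step 1: reduction to the potential.} Apply \eqref{eq:flip} to $\varphi(x,y)=s(y,x)g(x)$ and to $\varphi(x,y)=s(y,x)g(y)$, for arbitrary bounded $g$. This gives
\[
\E[L_t\tilde s_t\mid Y_t]=\E[s_{t-1}\mid Y_t],\qquad\E[L_t\tilde s_t\mid Y_{t+1}]=0.
\]
Hence $s_{t-1}\equiv-[L_t\tilde s_t]^\circ$. Differentiating the definition of $A$ gives $\tilde s_t=s_t+V(Y_t)-V(Y_{t+1})-\dot A_t$, where $\dot A_t=\partial_\theta A(Y_t,Y_{t+1})$. With $QV(x)=\int Q(x,y)V(y)\,dy$, we obtain
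\begin{equation}\label{eq:id1}
s_{t-1}+s_t\equiv V(Y_{t+1})-QV(Y_t)+\dot A_t^\circ-\big[(L_t-1)\tilde s_t\big]^\circ.
\end{equation}

\emph{Step 2: from the potential to a time shift.} Let $h_k=\rho_{k-2}(Y_k)/\rho_k(Y_k)-1$. Applying \eqref{eq:flip} to $\varphi(x,y)=V(x)g(y)$ gives $\E[L_tV(Y_t)\mid Y_{t+1}]=(1+h_{t+1})QV(Y_{t+1})$. Thus
\begin{equation}\label{eq:id2}
V(Y_t)-QV(Y_{t+1})\equiv h_{t+1}QV(Y_{t+1})-(L_t-1)V(Y_t).
\end{equation}
Summed over $\tau\le t<N$, the left side differs from $\sum_t(V(Y_{t+1})-QV(Y_t))$ by at most $4v$. Summing \eqref{eq:id1} and \eqref{eq:id2} therefore yields
\begin{equation}\label{eq:master}
2\sum_{t=0}^{N-1}s_t\equiv Z+2\sum_{t=0}^{\tau-2}s_t+\sum_{t=\tau}^{N-1}\dot A_t^\circ
-\sum_{t=\tau}^{N-1}\big[(L_t-1)(\tilde s_t+V(Y_t))\big]^\circ+\sum_{k=\tau+1}^Nh_k\,QV(Y_k),
\end{equation}
where $|Z|\le6v$.

\emph{Step 3: paying for the time shift.} For $\tau\le t<k$, \eqref{eq:flip} gives $\E[L_tg(Y_k)]=\E[Q^{k-t-1}g(Y_{t-1})]=\E g(Y_{k-2})$. So $h_k=\E[L_t-1\mid Y_k]$ for \emph{every} such $t$. Averaging over $t$ and applying Lemma~\ref{lem:ep},
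\[
h_k\preceq\Big(\frac{C\sqrt{u_0\Sigma}}{k-\tau},\ CNe^{-u_0}\Big).
\]
The last sum in \eqref{eq:master} is therefore $\preceq(Cv\log(2N)\sqrt{u_0\Sigma},\ CvN^2e^{-u_0})$. Lemma~\ref{lem:ep} bounds the sum before it by the same quantities.The first two sums on the right of \eqref{eq:master} are martingales with increments at most $2v$. Their conditional variances total at most $4v^2\tau$ and $v^2N\vartheta^2$, respectively. Lemma~\ref{lem:freedman} bounds them, and \eqref{eq:score} follows.
\end{proof}

\subsection{Noisy-SGD with Lipschitz losses}

\begin{theorem}[Privacy loss of Noisy-SGD]\label{thm:upper}
There is an absolute constant $C$ with the following property. If the loss is $(K,B)$-admissible and $\kappa\le\Lambda^{-C}$, then for every batch size $W_T$ is $(\eps,\delta)$-DP with
\[
\eps=\frac Mn\Big(Cu^{5/2}\sqrt{M+d}+\Lambda^C\kappa^3\sqrt T\Big),
\]
provided that $\eps\le1$.
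\end{theorem}

The bound is polynomial in $M$, although crossing a barrier of the loss can take $e^{\Theta(M)}$ steps. It therefore applies to runs that are far from mixed.

Fix adjacent datasets. Let $P,P'$ be their transition densities in \eqref{eq:scaled}, and let $U,U'$ be their average rescaled losses. We interpolate by
\[
P_\theta=(1-\theta)P+\theta P',\qquad U_\theta=(1-\theta)U+\theta U'.
\]
For $\theta\in[0,1]$ we have $U_\theta\ge0$, $U_\theta(0)\le M$ and $|\partial_\theta U_\theta|\le M/n$. The main estimate is the following lemma, proved in Appendix~\ref{apx:block}.

\begin{lemma}[Block detailed balance lemma]\label{lem:block}
Fix a constant $C_1$, then a sufficiently large constant $C_0$, and then a sufficiently large constant $C_2$. Suppose $\kappa\le\Lambda^{-C_2}$, and let $m=\lfloor\kappa^{-2}\Lambda^{-C_0}\rfloor$. For $\theta\in[0,1]$ the following hold.
\begin{enumerate}
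\item[(a)] $|\partial_\theta\log P_\theta^t(x,y)|\le1/n$ whenever $1\le t\le m$ and $|x-y|\le C_1\sqrt{\Lambda t}$.
\item[(b)] There is a function $\omega_\theta$, affine in $\theta$, with $|\omega_\theta|\le1/2$ and $|\partial_\theta\omega_\theta|\le1/n$, such that
\[
A(x,y)=\log\frac{(1+\omega_\theta(x))e^{-U_\theta(x)}P_\theta^m(x,y)}{(1+\omega_\theta(y))e^{-U_\theta(y)}P_\theta^m(y,x)}
\]
satisfies $|A|+n|\partial_\theta A|\le\Lambda^{C_2}\kappa^2$ whenever $|x-y|\le C_1\sqrt{\Lambda m}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $u_0$ be a large constant multiple of $u$. Split the run into $N=\lceil T/m\rceil$ blocks, all of length $m$ except possibly the first. A block of $t\le m$ steps moves at most $\kappa t\le\sqrt t$ by drift. Except with probability $e^{-3u_0}$, it moves at most $\sqrt t(\sqrt d+\sqrt{6u_0})$ by noise. Choose $C_1$ so that the total is at most $C_1\sqrt{\Lambda t}$.

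Let $Y_1,\dots,Y_N$ be the chain of block endpoints, with each transition conditioned on this displacement bound. The laws of $Y_N$ and $X_T$ are within $Te^{-3u_0}$ in total variation. We apply Theorem~\ref{thm:chain} with
\[
Q(x,y)=\frac{P_\theta^m(x,y)1\{|x-y|\le C_1\sqrt{\Lambda m}\}}{Z_\theta(x)},\qquad
\pi=Z_\theta(1+\omega_\theta)e^{-U_\theta},
\]
where $Z_\theta\in[1/2,1]$ normalizes $Q$.

\emph{Conditions (i) and (ii).} Lemma~\ref{lem:block}(a) gives $|\partial_\theta\log Z_\theta|\le1/n$, and likewise for the first block. Both conditions thus hold with $v=4M/n$ and $\vartheta=\Lambda^{C_2}\kappa^2$.

\emph{Condition (iii).} We have $\rho_1\le2\sup\gamma_1\le2$ and $\pi\le3/2$. Also $U_\theta(Y_1)\le M+2\kappa C_1\sqrt{\Lambda m}\le M+1$, so $\pi(Y_1)\ge e^{-M-3}$. The point $Y_N$ lies in a ball of radius $NC_1\sqrt{\Lambda m}$, whose volume is at most $e^{Cdu}$. Hence $\rho_N(Y_N)\ge e^{-Cdu-u_0}$ except with probability $e^{-u_0}$. We may take $H=M+Cdu$.

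\emph{Condition (iv).} Let $q=\lceil C\Lambda u\rceil$ and $\tau=q+1$, and condition on $Y_{t-q}$. First consider the walk without drift or truncation. Given $Y_t-Y_{t-q}=\sqrt m\,z$,
\[
\frac{Y_{t-1}-Y_t}{\sqrt m}\sim N\Big(-\frac zq,\Big(1-\frac1q\Big)I\Big),\qquad
\frac{Y_{t+1}-Y_t}{\sqrt m}\sim N(0,I).
\]
Write a sample from the first law as $-z/q+\sqrt{1-1/q}\,\xi$. The log-ratio of the two densities at this point is at most
\[
\frac dq+\frac{|z|^2}{2q^2}+\frac{|\langle z,\xi\rangle|}q.
\]
Since $z\sim N(0,qI)$, this is at most $1$ except with probability $Ce^{-3u_0}$.

Next restore the drift. Condition on the batches and on the choices between $P$ and $P'$. Under either path law, the log-likelihood ratio between the drifted and undrifted walks is a subgaussian martingale with variance proxy $\kappa^2\tau m$, plus a term bounded by $\kappa^2\tau m/2$. For large $C_0$, these path laws are $(1,e^{-3u_0})$-indistinguishable.

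Chaining the three comparisons and restoring the truncation gives (iv), with factor $e^3<21$ and error $CTe^{-3u_0}\le e^{-u_0}$.

Finally, $\tau\le Cdu^2$ and $N\vartheta^2\le1+\Lambda^C\kappa^6T$. Theorem~\ref{thm:chain} gives the stated $\eps$, with additive error $CN^2e^{-u_0}+4Te^{-3u_0}\le\delta$.
\end{proof}

\subsection{A matching lower bound}

All three phases occur, already in one dimension.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\kappa\le1$, $\kappa^2T\ge C$ and $M\ge C\log(1/\delta)$. For every $d,n,b$ there is a $K$-Lipschitz loss with values in $[0,B]$ such that, if $W_T$ is $(\eps,\delta)$-DP, then
\[
\eps+\sqrt\delta\ge c\min\{1,\mathcal E\}.
\]
\end{theorem}

The condition on $T$ says only that the run is long enough for the gradients to outweigh the noise. The proof uses two lemmas, proved in Appendices~\ref{apx:ratchet} and~\ref{apx:barrier}. The first produces steady motion from a bounded loss.

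\begin{lemma}[Ratchet lemma]\label{lem:ratchet}
For every sufficiently small $\nu>0$ there are $2\pi$-periodic functions $f_0,\chi$, with $f_0$ of mean zero, such that for $\xi\sim N(0,1)$,
\begin{equation}\label{eq:corr}
\|f_0\|_{C^1}+\|\chi\|_{C^1}\le C\nu^{1/3},\qquad
f_0(x)+\E\chi(x+f_0(x)+\xi)-\chi(x)=\nu.
\end{equation}
\end{lemma}

The constant drift $f_0=\nu$, with $\chi=0$, also satisfies \eqref{eq:corr}. The second lemma shows that low, wide barriers slow either kind of motion by a constant factor.

\begin{lemma}[Barrier lemma]\label{lem:barrier}
There is a constant $C_3$ with the following property. Let $f_0,\chi$ be $2\pi$-periodic and satisfy \eqref{eq:corr}. Let $p$ be an integer with $\nu p\le1/C_3$, $\nu p^3\ge C_3$ and $\nu T\ge C_3p$. For $z\in[0,1]$ put $V(x)=z\cos(x/p)$, and consider
\[
X_{t+1}=X_t+f_0(X_t)-\tfrac12V'(X_t)+e_t+\xi_t,\qquad X_0=0.
\]
Given the past, suppose that $e_t$ is centered, independent of $\xi_t$, and has variance at most $\nu^{2/3}/C_3$ and a law depending only on $X_t$ modulo $2\pi p$. Suppose also that the total drift is bounded by $1$. Then:
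\begin{enumerate}
\item[(a)] $\E X_T\ge0.95\nu T$ if $z=0$, and $\E X_T\le0.85\nu T$ if $z=1$;
\item[(b)] $\operatorname{Var}X_T\le CT$;
\item[(c)] $\Pr\big(\max_{t\le T}|X_t|>C(\nu T+\sqrt{sT})\big)\le2e^{-s}$ for $s>0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\eps\le1$. The loss will depend only on the first coordinate, and we use the units of \eqref{eq:scaled}. Choose a small constant $c_0$, then a large constant $C_4$, and then the constant in the hypotheses. Set
\[
p=\Big\lfloor\min\Big\{\frac M\kappa,\frac{\sqrt T}{C_4}\Big\}\Big\rfloor,\qquad
\nu=c_0\min\Big\{\frac1p,\ \kappa^3+\sqrt{\frac MT}\Big\},\qquad
k=\Big\lceil\frac{4n}{\kappa p}\Big\rceil.
\]
The hypotheses make $\kappa p$ as large a constant as we wish, and in particular $k\le n$. Moreover,
\[
\nu p\le c_0,\qquad\nu p^3\ge c_0\min\{p^2,(\kappa p)^3\},\qquad
\nu T\ge c_0C_4p,\qquad\nu\sqrt T\ge c_0.
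\]

\emph{The loss.} All records share a base loss, chosen in one of two ways.
\begin{itemize}
\item If $\kappa^3\ge\sqrt{M/T}$, it is $-2\int_0^xf_0$, with $f_0$ from Lemma~\ref{lem:ratchet}. In this case $\nu\le2c_0\kappa^3$.
\item Otherwise it is $-2\nu x$ on $|x|\le M/(8\nu)$, extended continuously by constants. In this case $\nu\le2c_0\sqrt{M/T}$.
\end{itemize}
After adding a constant, the base loss is $\kappa$-Lipschitz with values in $[0,M/2]$. A \emph{marked} record carries the extra term $(n/k)(1+\cos(x/p))$. Since $n/k\le\kappa p/4\le M/4$, every record is $2\kappa$-Lipschitz with values in $[0,M]$.

\emph{The dynamics.} Consider the dataset with $j\le k$ marked records. It gives the iteration in Lemma~\ref{lem:barrier} with $z=j/k$, where $e_t$ is the mini-batch noise. The variance of $e_t$ is at most $(k/n)(n/(2kp))^2\le\kappa/p$. This is below $\nu^{2/3}/C_3$, because $\nu^{2/3}p/\kappa\ge c_0^{2/3}\min\{p^{1/3},\kappa p\}$.

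In the second case we apply the lemma to the untruncated base loss $-2\nu x$. Since $M/(8\nu)\ge\sqrt{MT}/(16c_0)$, part (c) with $s=M$ shows that truncation changes the output law by at most $2e^{-M}\le\delta$ in total variation.

\emph{The test.} By part (a), some consecutive values $j,j+1$ give output densities $\mu,\mu'$ whose means differ by $\Delta\ge\nu T/(10k)$. Put $\mathsf H^2=\int(\sqrt\mu-\sqrt{\mu'})^2$. Centering at the midpoint of the two means, Cauchy--Schwarz and part (b) give $\Delta\le\mathsf H\sqrt{CT+\Delta^2}$.

On $\{\mu\ge\mu'\}$ we have
\[
(\sqrt\mu-\sqrt{\mu'})^2\le2(\mu-e^\eps\mu')_++2(e^{\eps/2}-1)^2\mu',
\]
and symmetrically on the complement. Privacy therefore implies $\mathsf H^2\le C(\eps^2+\delta)$, including the truncation error. Consequently,
\[
\eps+\sqrt\delta\ge c\min\{1,\nu\sqrt T/k\}\ge c\min\{1,\kappa p\nu\sqrt T/n\}.
\]
If $p\asymp M/\kappa$, then $\kappa p\nu\sqrt T/n\asymp\mathcal E$. If $p\asymp\sqrt T$, then $p\nu\ge c$, and this quantity is at least $c\kappa\sqrt T/n\ge c\mathcal E$.
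\end{proof}

\begin{corollary}\label{cor}
Assume $\kappa\le1/u$, $\kappa^2T\ge C$, $M\ge C\log(1/\delta)$ and $\delta\le c/n^2$. Let $\eps^\star$ be the least $\eps$ for which $W_T$ is $(\eps,\delta)$-DP on all $(K,B)$-admissible losses. For every batch size,
\[
c\,\mathcal E\le\eps^\star\le\Lambda^C\mathcal E
\]
whenever the right side is at most $1$.
\end{corollary}

\begin{proof}
Since $\mathcal E\ge1/n$, the term $\sqrt\delta$ in Theorem~\ref{thm:lower} can be absorbed. If $\kappa\le\Lambda^{-C}$, the upper bound is the better of Lemma~\ref{lem:comp} and Theorem~\ref{thm:upper}. Otherwise $\kappa\le\Lambda^{2C}M\kappa^3$, and Lemma~\ref{lem:comp} suffices.
\end{proof}

\section{Related Works}

Most hidden-state analyses show that the dynamics forget old discrepancies. Privacy amplification by iteration~\cite{fmtt,at,bsa} uses non-expansive updates. Chien and Li~\cite{cl} extend it to H\"older gradients, and Bravo, Flores-Mella and Guzm\'an~\cite{bfg} to updates with a modulus of continuity. Other arguments use log-Sobolev inequalities~\cite{cys,ys}, contraction of the hockey-stick divergence~\cite{ad}, or ergodicity~\cite{sgyz,bjrd}. For general non-convex losses, the time needed to forget can be exponential in $M$. Our argument does not use forgetting. The negative results and audits in~\cite{ann,cbp} exhibit settings where hiding the iterates does not help. Formula \eqref{eq:law} locates the boundary for bounded Lipschitz losses.

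For generalization, time-uniform non-convex bounds include one with a factor exponential in the inverse temperature~\cite{llq}, and the polynomial bound of Harel et al.~\cite{harel}. The latter controls the divergence from the initialization. DP requires a much smaller divergence, between adjacent runs.

Several of our ideas come from outside privacy. That entropy production limits how well a Markov process can keep time is the thermodynamic uncertainty relation~\cite{bs,lgu,ks}. Step 3 of Theorem~\ref{thm:chain} is a discrete, high-probability form of its proof by perturbation; see also~\cite{ds}. Owen, Gingrich and Horowitz~\cite{ogh} bound steady-state response in a related spirit. Steps 1 and 2 resemble the forward--backward martingale method~\cite{lz}.

Lemma~\ref{lem:block} uses the parametrix method for Euler schemes~\cite{km}. For a general bounded drift, the known total variation error has order $1/2$ in the step size~\cite{bj}. We reach order $1$ for gradient drifts, after an endpoint correction, using a stress identity of Irving--Kirkwood type~\cite{ik}. The lower bound draws on Brownian ratchets~\cite{reimann} and on the slowing of diffusion by periodic barriers~\cite{lj}.

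\section{Conclusions and Open problems}

For bounded Lipschitz losses in fixed dimension, \eqref{eq:law} gives the last-iterate privacy loss of Noisy-SGD up to logarithms. Hiding the iterates helps without convexity or any continuity of the gradient. What limits the gain is the irreversibility of the discrete update. Several questions remain.

\textbf{Dimension.} We have not optimized the power of $d$ in Theorem~\ref{thm:upper}, and the theorem is not a practical accountant for large models. Our lower bound does not grow with $d$. Is there a dimension-free upper bound?

\textbf{H\"older gradients.} The ratchet oscillates at the scale $\sigma$, so its H\"older constants diverge as $\sigma\to0$. For a fixed H\"older constant and full batches, the leak may be smaller than cubic. Its sharp order is open.

\textbf{Projection and clipping.} Projection breaks detailed balance at the boundary, and actively clipped gradients need not come from a potential. Lemma~\ref{lem:block} covers neither operation.

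\textbf{Schedules and shuffling.} Our time shift uses a fixed transition kernel. Varying step sizes and shuffled batches would need a further argument.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:ep}}\label{apx:ep}

Define the Markov kernel $R(x,y)=Q(x,y)e^{-A(x,y)/2}/Z(x)$, where $Z$ normalizes, and let $\bar\pi=\pi Z$. Then
\[
\bar\pi(x)R(x,y)=\sqrt{\pi(x)Q(x,y)\pi(y)Q(y,x)}
\]
is symmetric. Also $|\log Z|\le\vartheta/2$ and $|\log(Q/R)|\le\vartheta$, so
\begin{equation}\label{eq:QR}
\int\big(\sqrt Q-\sqrt R\big)^2dy\le\int\frac{Q^2}R\,dy-1\le3\vartheta^2.
\end{equation}
By the symmetry,
\[
\Pi:=\prod_{t=2}^N\frac{\widetilde Q_t(Y_t,Y_{t-1})}{R(Y_t,Y_{t-1})}
=\frac{\rho_1(Y_1)\bar\pi(Y_N)}{\rho_N(Y_N)\bar\pi(Y_1)}\prod_{t=2}^N\frac{Q(Y_{t-1},Y_t)}{R(Y_{t-1},Y_t)}.
\]
The last product has mean at most $e^{3N\vartheta^2}$ by \eqref{eq:QR}. Markov's inequality and (iii) give $\log\Pi\le C\Sigma$ except with probability $2e^{-u_0}$.

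Let $a_t(y)=\int\sqrt{\widetilde Q_t(y,x)R(y,x)}\,dx$. Generating the chain backward from $Y_N$ shows that
\[
\E\Big[\Pi^{-1/2}\prod_{t=2}^Na_t(Y_t)^{-1}\Big]=1.
\]
Hence, except with probability $3e^{-u_0}$,
\[
\sum_t(1-a_t(Y_t))\le-\sum_t\log a_t(Y_t)\le u_0+\tfrac12\log\Pi\le C\Sigma.
\]

Put $\bar L_t=\min\{L_t,21\}$. The triangle inequality and \eqref{eq:QR} give
\[
\E[(\bar L_t-1)^2\mid Y_t]\le32\int\Big(\sqrt{\widetilde Q_t}-\sqrt Q\Big)^2(Y_t,y)\,dy
\le C\big(1-a_t(Y_t)+\vartheta^2\big).
\]
So the martingale $\sum_t[(\bar L_t-1)\varphi_t]^\circ$ has bounded increments, and its conditional variances sum to at most $C\Sigma$ except with probability $3e^{-u_0}$. By Lemma~\ref{lem:freedman}, it is $\preceq(C\sqrt{u_0\Sigma},CNe^{-u_0})$.

Condition (iv) gives $\E(L_t-\bar L_t)\le e^{-u_0}$. Replacing $\bar L_t$ by $L_t$ therefore changes the sum by at most $2Ne^{-u_0}$ in $L^1$. \qed

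\subsection{Proof of Lemma~\ref{lem:block}}\label{apx:block}

We compare $P_\theta^m$ with the transition density of the Langevin diffusion. We allow \emph{complex} $\theta$ with $|\theta|\le2n$, so that derivatives in $\theta$ will follow from Cauchy's estimate. Write $U=U_\theta$, and let $f$ be the mean drift of $P_\theta$. Then $|f|\le5\kappa$ and $f=-\frac12\nabla U$ almost everywhere. The values of $U$ play no role here, so we translate the starting point to $0$.

\textbf{Conventions.} In this subsection, $a\lesssim a'$ means $a\le\Lambda^Ca'$ with $C$ independent of $C_0$ and $C_2$. In particular $\log(2+m)\lesssim1$. For large $C_2$, the hypothesis on $\kappa$ forces $\Lambda$ to be large and $m\ge\Lambda^2$.

Let $\bar\gamma_s=\gamma_{(1+1/\Lambda)s}$. Since $d\le\Lambda$,
\[
\gamma_s(z)\le2e^{-|z|^2/(4\Lambda s)}\bar\gamma_s(z).
\]
This gives
\begin{equation}\label{eq:gauss}
|\nabla^j\gamma_s|\lesssim s^{-j/2}\bar\gamma_s\quad(j\le4),\qquad|z|\gamma_s(z)\lesssim\sqrt s\,\bar\gamma_s(z).
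\end{equation}
If $s\ge1$ and $|a|\le\kappa$, the first bound also holds for $\nabla^j\gamma_s(\cdot-a)$, by completing the square. Time derivatives are covered by $\partial_s\gamma_s=\frac12\Delta\gamma_s$.

Write $F=O_t(a)$ if $|F|\lesssim aw$ pointwise, where $w$ is a probability mixture of densities $\gamma_s$ with $|s-t|\le C(1+t/\Lambda)$. For a vector field $F$, put $\cT_sF=\nabla\cdot(\gamma_s*F)$. By \eqref{eq:gauss}, $\cT_s$ maps $O_t(a)$ to $O_{t+s}(as^{-1/2})$, without changing the constant that defines the range of variances.

We use the following \emph{stability property}. Suppose that for $t\le m$ and some $q\in[0,1]$,
\[
F_t=S_t-\int_0^t\cT_{t-s}(fF_s)\,ds,\qquad F_t=O_t(1),\qquad S_t=O_t\big(a(1+t)^{-q}\big).
\]
Then $F_t=O_t(a(1+t)^{-q})$. Indeed,
\[
\int_0^t(t-s)^{-1/2}(1+s)^{-q}ds\lesssim\sqrt m\,(1+t)^{-q},
\]
so each iteration of the equation gains a factor $\Lambda^C\kappa\sqrt m\le1/2$ when $C_0$ is large. The same holds with a sum over $s=1,\dots,t-1$ in place of the integral.

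\textbf{Step 1: the two Duhamel formulas.} For integers $k\ge1$,
\begin{equation}\label{eq:taylor}
\big|(P_\theta(x,\cdot)*\gamma_{k-1})(y)-\gamma_k(y-x)+f(x)\cdot\nabla\gamma_k(y-x)\big|
\lesssim\frac{\kappa^2}k\bar\gamma_k(y-x),
\end{equation}
where $\gamma_0$ is the Dirac mass. To see this, let $E(a)=\gamma_k(z-a)-\gamma_k(z)+a\cdot\nabla\gamma_k(z)$ with $z=y-x$. Then $E(0)=0$, and $|\nabla E(a)|\lesssim\kappa k^{-1}\bar\gamma_k(z)$ for $|a|\le\kappa$. Let $a,a'$ be the drifts at $x$ for the two datasets, using the same batch. The expression in \eqref{eq:taylor} is $\E E(a)+\theta\,\E[E(a')-E(a)]$, and $\E|a-a'|\le2\kappa/n$.

Let $p_t=P_\theta^t(0,\cdot)$. Telescoping and \eqref{eq:taylor} give, by induction on $t\le m$,
\begin{equation}\label{eq:pbound}
|p_t|\le4\bar\gamma_t,\qquad|p_t-\gamma_t|\lesssim\kappa\sqrt t\,\bar\gamma_t.
\end{equation}
They also give
\begin{equation}\label{eq:pduh}
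p_t=\gamma_t-\sum_{j=1}^{t-1}\cT_{t-j}(fp_j)+O_t(\kappa t^{-1/2}).
\end{equation}
The error contains the term $j=0$ and the remainders in \eqref{eq:taylor}. We used $\kappa^2\le\kappa t^{-1/2}$.

For real $0<t\le m+1$, define $r_t$ by iterating
\begin{equation}\label{eq:rduh}
r_t=\gamma_t-\int_0^t\cT_{t-s}(fr_s)\,ds.
\end{equation}
The series converges geometrically, is analytic in $\theta$, and satisfies the bounds \eqref{eq:pbound}. Write $r_t(x,y)$ when the starting point is $x$. For real $\theta$,
\begin{equation}\label{eq:rev}
e^{-U(x)}r_t(x,y)=e^{-U(y)}r_t(y,x).
\end{equation}
For smooth $U$, this is the reversibility of the diffusion with generator $\frac12\Delta-\frac12\nabla U\cdot\nabla$, whose transition density is $r_t$. For Lipschitz $U$, it follows by mollification and dominated convergence in the series.

\textbf{Step 2: regularity of $r$.} For $0\le h\le1$, the difference $r_{t+h}-r_t$ solves the equation in the stability property with source
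\[
\gamma_{t+h}-\gamma_t-\int_0^h\cT_{t+h-s}(fr_s)\,ds
=O_t\Big(\frac1{1+t}+\frac\kappa{\sqrt{1+t}}\Big).
\]
Since $\kappa\sqrt m\le1$, we obtain
\begin{equation}\label{eq:time}
r_{t+h}-r_t=O_t\big((1+t)^{-1}\big).
\end{equation}
Next let $\tilde r_t=\gamma_1*r_t$. For $t\ge1$,
\begin{equation}\label{eq:space}
\tilde r_t-r_t=O_t(t^{-1/2}),\qquad\nabla\tilde r_t=O_t(t^{-1/2}).
\end{equation}
Both bounds follow from \eqref{eq:rduh}. In the first, the integral contributes $\kappa\int_0^t\min\{s^{-1/2},s^{-3/2}\}\,ds$. In the second, it contributes $\kappa\int_0^t(1+s)^{-1}ds$. Each is $\lesssim\kappa\le t^{-1/2}$.

\textbf{Step 3: the first-order error is a local factor.} Define
\[
J_k=\int_{k-1}^k\nabla(\gamma_k-\gamma_s)\,ds,\qquad\omega=-\sum_{k=1}^mJ_k*f,
\]
where convolution of vector fields includes the dot product. By \eqref{eq:gauss}, $J_k=O_k(k^{-3/2})$, so $|\omega|\lesssim\kappa$. The function $\omega$ is affine in $\theta$ and does not depend on the starting point. We claim that for integers $1\le t\le m$,
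\begin{equation}\label{eq:quad}
\gamma_t-\sum_{j=1}^{t-1}\cT_{t-j}(fr_j)=(1+\omega)r_t+O_t(\kappa t^{-1/2}).
\end{equation}

In \eqref{eq:rduh}, discard the interval $s<1$ and replace $r_s$ by $r_{\lfloor s\rfloor}$ elsewhere. By \eqref{eq:time}, the error is
\[
O_t\Big(\kappa t^{-1/2}+\kappa\sum_{j=1}^{t-1}(t-j)^{-1/2}j^{-1}\Big)=O_t(\kappa t^{-1/2}).
\]
Up to this error, the left side of \eqref{eq:quad} equals $r_t-\sum_{k=1}^{t-1}J_k*(fr_{t-k})$. It remains to compare this sum with $r_t\sum_{k\le m}J_k*f$.

In either sum, the terms with $k>t/\Lambda$ total $O_t(\kappa t^{-1/2})$. For $k\le t/\Lambda$, write
\begin{align*}
r_{t-k}(y-z)-r_t(y)={}&(r_{t-k}-r_t)(y-z)+(r_t-\tilde r_t)(y-z)\\
&+(\tilde r_t-r_t)(y)-\int_0^1z\cdot\nabla\tilde r_t(y-sz)\,ds.
\end{align*}
Integrate the absolute value against $|J_k(z)|$, using \eqref{eq:gauss}, \eqref{eq:time} and \eqref{eq:space}. The Gaussian weights combine by
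\[
\int\gamma_a(z)\gamma_{a'}(y-sz)\,dz=\gamma_{a'+s^2a}(y),
\]
and the variances stay in the allowed range because $k\le t/\Lambda$. The result is $O_t(k^{-3/2}\sqrt{k/t})$. Multiplying by $5\kappa$ and summing over $k$ proves \eqref{eq:quad}.

\textbf{Step 4: the second-order force is a divergence.} The factor $\omega$ feeds back into \eqref{eq:pduh} through $f\omega$. The bound $|f\omega|\lesssim\kappa^2$ alone would cost $\kappa^2\sqrt m$, which is too large. We use the fact that $f$ is a gradient.

Since $\nabla\gamma_s*f=-\partial_s\gamma_s*U$, we have $\omega=\mu*U$, where
\[
\mu=\sum_{k=1}^m\big(\partial_s\gamma_s|_{s=k}-\gamma_k+\gamma_{k-1}\big).
\]
This is an even signed measure of mass zero. By Taylor's formula and \eqref{eq:gauss}, its $k$-th term has absolute second moment $\lesssim1/k$. Hence $\int|z|^2|\mu|(dz)\lesssim1$.

Let $D_z(x)=U(x+z)-U(x)$ and $H_z(x)=D_z(x)\nabla U(x+z)$. Then $\omega=\frac12\int(D_z+D_{-z})\,\mu(dz)$. In the sense of distributions,
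\begin{align*}
(D_z+D_{-z})\nabla U&=H_z-H_z(\cdot-z)-\tfrac12\nabla(D_z^2)\\
&=\nabla\cdot\Big(\int_0^1H_z(\cdot-sz)z^\top ds-\tfrac12D_z^2I\Big).
\end{align*}
The matrix in parentheses has operator norm at most $C\kappa^2|z|^2$. Integrating against $\mu$ gives $f\omega=\nabla\cdot S$ for a matrix field with $|S|\lesssim\kappa^2$. Therefore
\[
f\omega r_j=\nabla\cdot(S\tilde r_j)-S\nabla\tilde r_j+f\omega(r_j-\tilde r_j).
\]
Move the divergence in the first term onto the Gaussian, and use \eqref{eq:space} for the other two terms. This gives
\begin{equation}\label{eq:stress}
\sum_{j=1}^{t-1}\cT_{t-j}(f\omega r_j)
=O_t\Big(\kappa^2\sum_{j=1}^{t-1}\Big[\frac1{t-j}+\frac1{\sqrt{j(t-j)}}\Big]\Big)=O_t(\kappa^2).
\end{equation}

\textbf{Step 5: conclusion.} Let $F_t=p_t-(1+\omega)r_t$. By \eqref{eq:pduh}, \eqref{eq:quad} and \eqref{eq:stress},
\[
F_t=O_t(\kappa t^{-1/2})-\sum_{j=1}^{t-1}\cT_{t-j}(fF_j).
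\]
The stability property with $q=1/2$ yields $F_m=O_m(\kappa/\sqrt m)$.

On $|y|\le C_1\sqrt{\Lambda t}$ we have $\bar\gamma_t\le C\gamma_t$. For large $C_0$, \eqref{eq:pbound} then shows that $p_t/\gamma_t$ and $r_t/\gamma_t$ lie within $1/10$ of $1$ on this region. Also $|\omega|\le1/10$. These bounds hold for all $|\theta|\le2n$. Cauchy's estimate on a disc of radius $n$ proves (a) and the bound on $\partial_\theta\omega$.

On $|y|\le C_1\sqrt{\Lambda m}$, every weight allowed in $O_m$ is at most $C\gamma_m$. Restoring the starting point, the analytic function
\[
E_\theta(x,y)=\log\frac{P_\theta^m(x,y)}{(1+\omega(y))\,r_m(x,y)}
\]
satisfies $|E_\theta|\lesssim\kappa/\sqrt m\le2\Lambda^{C_0/2}\kappa^2$ for $|x-y|\le C_1\sqrt{\Lambda m}$. For real $\theta$, \eqref{eq:rev} gives $A(x,y)=E_\theta(x,y)-E_\theta(y,x)$. A last application of Cauchy's estimate proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:ratchet}}\label{apx:ratchet}

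Let $g(x)=-\cos x-\cos2x$, and consider the chain $x\mapsto x+ag(x)+\xi$ modulo $2\pi$. Its transition density is bounded below uniformly in $a$, and is smooth in $a$. It is therefore uniformly ergodic. Its stationary density relative to the uniform law has an expansion $\pi_a=1+a\pi^{(1)}+a^2\pi^{(2)}+O(a^3)$.

Let $\Gamma$ multiply the Fourier mode $k\ne0$ by $\Gamma_k=1/(e^{k^2/2}-1)$. Expanding the stationarity equation gives
\[
\pi_a=\gamma_1*\big[\pi_a-a(g\pi_a)'+\tfrac12a^2(g^2\pi_a)''\big]+O(a^3),
\]
so
\[
\pi^{(1)}=-\Gamma g',\qquad\pi^{(2)}=\Gamma\big[-(g\pi^{(1)})'+\tfrac12(g^2)''\big].
\]
Write $\langle\cdot\rangle$ for the average over a period. The mean velocity is $a\langle g\pi_a\rangle$. We have $\langle g\rangle=\langle g\pi^{(1)}\rangle=0$, and integration by parts gives
\[
\langle g\pi^{(2)}\rangle=-\langle g(\Gamma g')^2\rangle+\tfrac12\langle g^2\Gamma g''\rangle
=-\tfrac14\Gamma_1^2+\Gamma_1\Gamma_2+\tfrac14\Gamma_1+\tfrac12\Gamma_2=0.110\ldots>0.
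\]
By continuity, every small $\nu$ is the mean velocity for some $0<a\le C\nu^{1/3}$.

Take $f_0=ag$ and $\chi(x)=\sum_{t\ge0}\E_x[f_0(X_t)-\nu]$. Uniform ergodicity gives $|\chi|\le Ca$ and the identity in \eqref{eq:corr}. Differentiating that identity, with the derivative placed on the Gaussian, gives $|\chi'|\le Ca$. \qed

\subsection{Proof of Lemma~\ref{lem:barrier}}\label{apx:barrier}

Put $a=\nu^{1/3}$ and $w=-V'/2$. For large $C_3$, both $a$ and $1/(ap)$ are small. Implied constants below do not depend on $C_3$. We construct a coordinate in which the drift is almost constant.

\textbf{The coordinate.} Define
\[
\phi(x)=2\nu\int_0^\infty e^{V(x)-V(x-s)-2\nu s}\,ds,\qquad\Phi(x)=\int_0^x\phi.
\]
Then $\phi$ is $2\pi p$-periodic, $e^{-2}\le\phi\le e^2$, and $\phi^{(j)}=O(p^{-j})$ for $j\le3$. It solves
\begin{equation}\label{eq:ode}
\tfrac12\phi'+(w+\nu)\phi=\nu.
\end{equation}
Let $\bar\phi$ be its mean over a period. If $z=0$, then $\bar\phi=1$. If $z=1$, the average over $x$ of $e^{V(x)-V(x-s)}$ is at least $1+\sin^2(s/2p)$. In that case
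\[
\bar\phi\ge1+\frac1{2(1+4\nu^2p^2)}\ge\frac54.
\]

First ignore $e_t$. Let $y(x)=x+\chi(x)$ and $q=(\gamma_1*\chi)'$. Let $\Delta$ be the increment of $y$ in one step from $x$. We have $\Delta=\xi+O(a)$, and \eqref{eq:corr} and Gaussian integration by parts give
\[
\E\Delta=\nu+w(1+q)+O(a^2/p),\qquad\E\Delta^2=1+2q+O(a^2),\qquad\E\Delta^3=O(a).
\]
By Taylor's formula and \eqref{eq:ode}, the expected increment of $\Phi\circ y$ is $\nu+q\psi+O(a^2/p)$, where $\psi=w\phi+\phi'$. Here we used $p^{-3}\le ap^{-2}\le a^2/p$.

The function $q$ is $2\pi$-periodic with mean zero. So $\zeta=\sum_{t\ge0}\gamma_t*q$ satisfies $\|\zeta\|_{C^1}=O(a)$ and $\gamma_1*\zeta-\zeta=-q$. Since $\psi=O(1/p)$ and $\psi'=O(1/p^2)$, the expected increment of $\psi\zeta$ is $-q\psi+O(a^2/p)$.

Set $h=\Phi\circ y+\psi\zeta$. Then $h'=\phi+O(a)$ lies in $[c,C]$, and $h(x)-\bar\phi x$ is $2\pi p$-periodic and $O(p)$. Also $(\gamma_1*h)''=O(a)$, so restoring the centered term $e_t$ changes the expected increment by $O(a\cdot a^2/C_3)$. We conclude that
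\begin{equation}\label{eq:mart}
h(X_t)-h(0)=Z_t+\nu t+\sum_{s<t}g(X_s),\qquad
\|g\|_\infty\le C\nu\Big(\frac1{ap}+\frac1{C_3}\Big)\le\frac\nu{100}.
\end{equation}
Here $g$ is $2\pi p$-periodic, and $Z$ is a martingale with $O(1)$-subgaussian increments of conditional variance at least $c$.

\textbf{Parts (a) and (c).} We have $\bar\phi X_t=h(X_t)-h(0)+O(p)$ and $p\le\nu T/C_3$. Taking expectations in \eqref{eq:mart} proves (a). The maximal inequality for subgaussian martingales proves (c).

\textbf{Part (b).} Since $p^2\le T$, it suffices to bound the variance of $\sum_{t<T}g(X_t)$.

Start the chain at any $x$, and run it until it leaves the interval between consecutive points of $2\pi p\mathbb Z$ that contains $x$. Until then, $(h(X_t)-h(x))^2$ increases in conditional expectation by at least $c-C\nu p\ge c/2$ per step. Given the previous state, the drift and the side of exit, the overshoot is a unit Gaussian of mean at most $1$, conditioned to be positive. It therefore has bounded second moment, and is at most $1$ with probability at least $c$. By optional stopping, the mean exit time is $O(p^2)$.

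From a point within distance $1$ of $2\pi p\mathbb Z$, the law of the next state modulo $2\pi p$ dominates $c$ times the uniform law on $[0,1]$. Repeated attempts thus give a randomized stopping time $\tau$, with $\E\tau=O(p^2)$, at which the state modulo $2\pi p$ has this uniform law.

The sums $\sum_{t<k}g(X_t)$ and $\sum_{t<k}g(X_{\tau+t})$ differ by at most $2\tau\|g\|_\infty$. The mean of the second does not depend on $x$. Hence $g_k(x)=\E_x\sum_{t<k}g(X_t)$ has oscillation $O(\nu p^2)$, uniformly in $k$. By the Markov property,
\[
\operatorname{Var}\sum_{t<T}g(X_t)\le2\sum_{t<T}\operatorname{Cov}\big(g(X_t),g_{T-t}(X_t)\big)\le CT\nu^2p^2\le CT.
\]
This proves (b). \qed

\end{document}
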